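\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
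\renewcommand{\Im}{\operatorname{Im}}

\title{The Size of the Coercivity Gap in Gaussian PDE Solvers:\\
Sharp State Rates and Weight Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well the solution of $-\Delta u+u=f$ in $\R^d$ can be
approximated in the energy norm by $P$ translates of a fixed Gaussian whose
weights have $\ell^1$-norm at most $B$. Zuazua proved the rate
$(\log P)^{-1/2}$ for unrestricted weights and left open whether it is
intrinsic.

On his class of states, we show that the worst-case error has the exact order
$P^{-1/(2d)}+(\log B)^{-1/2}$ in every dimension. On his class of loads,
$(1+|x|)f\in L^2$, the exact order is $P^{-1/2}+(\log B)^{-1/2}$ for $d=1$ and
$(\log P/P)^{1/d}+(\log B)^{-1/2}$ for $d\ge3$. For $d=2$ the last formula
holds up to a factor $\log^2P$ in its first term. The results extend to all
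orders of smoothness and decay. Thus $(\log P)^{-1/2}$ is the exact rate for
polynomially bounded weights, while the unrestricted rate is algebraic.

The upper bounds place the centers on random lacunary analytic discs. The lower
bounds allow arbitrary centers and lose no logarithm. We also obtain the exact
order of the bias caused by Tikhonov regularization.
\end{abstract}

\section{Introduction}

\subsection{Problem formulation and main results}

A variational neural solver minimizes a PDE energy over a nonlinear family of
functions. The energy controls the computed function but need not control its
parameters. Zuazua \cite{Z} called this the \emph{coercivity gap} and studied it
for the equation
\begin{equation}\label{eq:pde}
-\Delta u+u=f\qquad\text{in }\R^d,
\end{equation}
with the trial functions
\begin{equation}\label{eq:ansatz}
v(x)=\sum_{j=1}^Pw_jG(x-x_j),\qquad G(x)=(4\pi)^{-d/2}e^{-|x|^2/4},
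\end{equation}
where $w_j\in\R$ and $x_j\in\R^d$. He showed that minimizing parameters may
escape to infinity, and that the states nevertheless converge as $P\to\infty$.
His convergence theorem bounds the best $H^1$-error by $C(\log P)^{-1/2}$ for
$u\in H^1_1\cap H^2$, and hence for $f\in L^2_1$. The subscript indicates one
power of the weight $\jp x=(1+|x|^2)^{1/2}$. No lower bound is proved in
\cite{Z}, and the question whether the logarithmic loss belongs to the ansatz
or to the proof is left open.

We answer this question, and at the same time determine how large the weights
must be. We impose the budget $\sum_j|w_j|\le B$, with $B=\infty$ allowed, and
study the worst-case error as a function of $P$ and $B$. The results, stated in
full in Theorem~\ref{thm:main}, are as follows.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item On the unit ball of $H^1_1\cap H^2$ the error has the exact order
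\[
P^{-1/(2d)}+(\log B)^{-1/2}.
\]
\item For $f$ in the unit ball of $L^2_1$ it has the exact order
\[
P^{-1/2}+(\log B)^{-1/2}\quad(d=1),\qquad
\Bigl(\frac{\log P}{P}\Bigr)^{1/d}+(\log B)^{-1/2}\quad(d\ge3).
\]
For $d=2$ the second expression is a lower bound. It becomes an upper bound
when its first term is multiplied by $\log^2P$.
\item Corresponding laws hold for every order of smoothness and decay. The upper
bounds are attained, in mean square, by random centers that do not depend on
$f$.
\item A penalty $\delta(\sum_j|w_j|)^2$ has the same worst-case effect as the
budget $B=1/\delta$.
\end{enumerate}

The rates have a geometric explanation. To reach a given accuracy on a class of
targets, one has to resolve a region of phase space. We show that the necessary
width is at least the volume of that region, and that $P$ and $\log B$ are both
at least of the order of the square of its largest frequency.

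The main difficulty is to show that this suffices. For $f\in L^2_1$ and accuracy
$1/\lambda$, the region is the hyperbolic cross $\jp x\jp\xi\le\lambda$, of
volume $\asymp\lambda^d\log\lambda$. Truncating a Hermite expansion by degree
resolves the enclosing ball, of volume $\asymp\lambda^{2d}$. Wave packets could
be placed on the cross itself, but the functions $G(\cdot-x_j)$ all sit at
frequency zero, and a single wave packet of frequency $R$ costs about $R^2$ of
them on the line. Our construction shows that, for $d\ge3$, one group of
$O(R^2)$ centers can produce $cR^2$ separated wave packets of frequency about
$R$, all located in a ball of bounded radius.

\subsection{Literature review}

The work following \cite{Z} has concentrated on fixed width. Fern\'andez
\cite{F} describes the closure of the class on the line, proves nonattainment
for open sets of targets, and finds the weight growth near a simple collision.
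Fern\'andez and Zuazua \cite{FZ} prove attainment in the completed class in all
dimensions and analyze a descent method. Here the width tends to infinity.

The closest upper bounds that we know are those of Mhaskar \cite{Mh}; see also
\cite{MP}. He approximates Hermite expansions on the whole space by
fixed-variance Gaussians and obtains rates of the form $P^{-s/(2d)}$, with
converse theorems in terms of the separation of the centers. The upper bound in
(i) is of that kind, and we claim no novelty for its exponent. What is new in
(i) is the matching lower bound for arbitrary centers. In (ii) the exponent is
twice the Hermite exponent when $d\ge2$. Variable variances \cite{HR,Da} and
modulated Gaussians \cite{CI} give different problems, since their atoms already
contain high frequencies.

Lower bounds for Gaussian and related dictionaries were obtained by Maiorov and
Meir \cite{MM} through counting arguments. They have the form
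$(P\log P)^{-s/d}$, which is too coarse to detect the logarithm in (ii). We use
instead the classical fact that an exponential sum with $P$ terms has Hankel
rank at most $P$. This fact is applied to exact representation in \cite{FZ}.
Cottier and Chabaud \cite{CC} combine it with low-rank matrix approximation to
bound the approximate coherent-state rank. We follow the same principle, with a
matrix indexed by a lattice in phase space. On the line, the relation between
$P$ terms and frequency $\sqrt P$ is known from Erd\'elyi's Bernstein inequality
\cite{Er}; we give a short direct proof of the form we need.

The upper bound borrows several classical tools: the Bargmann transform
\cite{Ba,Gr}, a maximal function of Peetre type \cite{Pe}, lacunary series with
space-filling boundary values \cite{SZ}, and the second-moment method for the
range of a random series \cite{Ka}. We are not aware of an earlier publication
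that uses them to select Gaussian centers.

\subsection{Structure of the paper}

Section~\ref{sec:model} states the main theorem and translates it into phase
space. Section~\ref{sec:lower} proves the lower bounds. The upper bounds are
proved in Sections~\ref{sec:discs} and~\ref{sec:upper}.
Section~\ref{sec:solver} gives the consequences for solvers, and
Section~\ref{sec:scope} lists what remains open. The appendix verifies a
standard norm equivalence.

\section{The elliptic model and the width--weight law}\label{sec:model}

\subsection{Target classes and the main theorem}

The solution of \eqref{eq:pde} minimizes $J(v)=\frac12\|v\|_{H^1}^2-\ip fv$, and
\begin{equation}\label{eq:energy}
J(v)-J(u)=\tfrac12\|v-u\|_{H^1}^2 .
\end{equation}
Energy minimization over any class is therefore best approximation in $H^1$.
Let $\M_{P,B}$ be the set of functions \eqref{eq:ansatz} with
$\sum_j|w_j|\le B$, and let $\M_P=\M_{P,\infty}$. For a set $\K\subset H^1$ put
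\[
E(\K;P,B)=\sup_{u\in\K}\ \inf_{v\in\M_{P,B}}\|u-v\|_{H^1(\R^d)} .
\]
For $\sigma\in\R$ and $a\ge0$ write
$\|g\|_{H^\sigma_a}=\|\jp x^a(I-\Delta)^{\sigma/2}g\|_{L^2}$. Given $s,a>0$, we
consider two classes of real-valued states:
\[
\mathcal U_s=\{u:\|u\|_{H^1_s}+\|u\|_{H^{1+s}}\le1\},\qquad
\mathcal F_{s,a}=\{u:\|-\Delta u+u\|_{H^{s-1}_a}\le1\}.
\]
The second is the unit ball of $H^{1+s}_a$. Both lie in the unit ball of $H^1$.
Up to equivalence of norms, the hypotheses $u\in H^1_1\cap H^2$ and $f\in L^2_1$
of \cite{Z} correspond to $\mathcal U_1$ and $\mathcal F_{1,1}$; see the
appendix.

Unless stated otherwise, the positive constants $c$, $C$ and those implicit in
$\asymp$ depend only on $d,s,a$. We set $(\log\infty)^{-s/2}=0$.

\begin{theorem}[Width--weight law]\label{thm:main}
Let $d\ge1$, $s,a>0$, $P\ge2$ and $2\le B\le\infty$. Define
\[
e_P=\begin{cases}
P^{-\min(a,s/2)},&d=1,\\
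P^{-\min(a,s)/d},&d\ge2,\ a\ne s,\\
(\log P/P)^{s/d},&d\ge2,\ a=s.
\end{cases}
\]
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item In every dimension,
\[
E(\mathcal U_s;P,B)\asymp P^{-s/(2d)}+(\log B)^{-s/2}.
\]
\item If $d\ne2$, or if $d=2$ and $a<s$, then
\[
E(\mathcal F_{s,a};P,B)\asymp e_P+(\log B)^{-s/2}.
\]
\item If $d=2$ and $a\ge s$, then
\[
c\bigl(e_P+(\log B)^{-s/2}\bigr)\le E(\mathcal F_{s,a};P,B)
\le C\bigl(e_P(\log P)^{2s}+(\log B)^{-s/2}\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{remark}[The meaning of the logarithmic rate]
Take $s=a=1$ and $B=P^k$ with $k\ge1$ fixed. On both classes, and in every
dimension, the error then has the exact order $(\log P)^{-1/2}$, with constants
depending on $k$. The rate of \cite{Z} is thus the sharp rate for polynomially
bounded weights. Any faster uniform rate requires superpolynomial growth of the
weights.
\end{remark}

\subsection{Dictionary with phase space}

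We write points of $\Cx^d$ as $z=p+iq$ with $p,q\in\R^d$. The product $z\cdot z'$
and the pairing $\ip\cdot\cdot$ are bilinear. Define the wave packets
\begin{align*}
\varphi_z(x)&=(2\pi)^{-d/4}e^{-|x-2p|^2/4}e^{iq\cdot(x-p)}\\
&=(2\pi)^{-d/4}\exp\Bigl(-\frac{|x|^2}4+z\cdot x-\frac{z\cdot z}2
-\frac{|z|^2}2\Bigr),
\end{align*}
and set $Tg(z)=\ip g{\varphi_z}$. Then $\overline{\varphi_z}=\varphi_{\bar z}$.
The neurons correspond to real points:
\[
G(\cdot-2p)=(8\pi)^{-d/4}\varphi_p,\qquad p\in\R^d.
\]
A Gaussian integral gives
\begin{equation}\label{eq:kernel}
T\varphi_{\bar y}(z)=e^{z\cdot\bar y-|z|^2/2-|y|^2/2},\qquad
|T\varphi_{\bar y}(z)|=e^{-|z-y|^2/2}.
\end{equation}

For a tempered distribution $g$, the function $e^{|z|^2/2}Tg(z)$ is entire. Up to
normalization it is the Bargmann transform of $g$. We use Bargmann's theorem
(\cite{Ba}, \cite[Section~3.4]{Gr}): \emph{$\pi^{-d/2}T$ is a unitary map from
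$L^2(\R^d)$ onto the space of $F\in L^2(\Cx^d)$ for which $e^{|z|^2/2}F$ is
entire.} We also use the norm equivalence
\begin{equation}\label{eq:norms}
\|\jp p^a\jp q^\sigma Tg\|_{L^2(\Cx^d)}\asymp\|g\|_{H^\sigma_a}
\qquad(\sigma\in\R\text{ and }a\ge0\text{ fixed}),
\end{equation}
which is proved in the appendix. By density, the identity
$\ip g{\bar u}=\pi^{-d}\int Tg\,\overline{Tu}$ holds for $g\in H^{-1}$ and
$u\in H^1$.

For each $y\in\Cx^d$, the function
\[
F_y(\zeta)=Tg(y+\zeta)\,e^{|y+\zeta|^2/2-\zeta\cdot\bar y-|y|^2/2}
\]
is entire in $\zeta$, and
\begin{equation}\label{eq:Fy}
|F_y(\zeta)|=|Tg(y+\zeta)|\,e^{|\zeta|^2/2}.
\end{equation}
The sub-mean value inequality for $|F_y|^2$ yields
\begin{equation}\label{eq:submean}
|Tg(y)|^2\le C\int_{|z-y|<1}|Tg(z)|^2\dd z .
\end{equation}

From now on $\K$ is one of the two target classes. We attach to it a weight $m$
and a function $\Lambda$:
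\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Class $\K$}&\textbf{Weight $m(z)$}&\textbf{Volume $\Lambda(\lambda)$}\\
\midrule
$\mathcal U_s$&$\max(\jp p,\jp q)^s$&$\lambda^{2d/s}$\\
$\mathcal F_{s,a}$, $a\ne s$&$\jp p^a\jp q^s$&$\lambda^{d/\min(a,s)}$\\
$\mathcal F_{s,s}$&$\jp p^s\jp q^s$&$\lambda^{d/s}\log\lambda$\\
\bottomrule
\end{tabular}
\end{center}
For $\lambda\ge2$ the set $\{m\le\lambda\}$ has volume $\asymp\Lambda(\lambda)$.
By \eqref{eq:norms}, for real $u$,
\begin{equation}\label{eq:class}
\|m\jp q\,Tu\|_{L^2}\le c\ \Longrightarrow\ u\in\K\ \Longrightarrow\
\|m\jp q\,Tu\|_{L^2}\le C .
\end{equation}
We use without comment that $m(z)\le C\jp{z-z'}^Cm(z')$, and likewise for
$\jp q^{\pm1}$.

In this notation, parts (a) and (b) of Theorem~\ref{thm:main} say that accuracy
of order $1/\lambda$ requires, and is achieved with,
\[
P\asymp\Lambda(\lambda)+\lambda^{2/s},\qquad \log B\asymp\lambda^{2/s}.
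\]
The term $\lambda^{2/s}$ in the width matters only for $d=1$.

\section{Obstructions: volume, frequency, and weight size}\label{sec:lower}

\subsection{The volume obstruction}

We associate to each state a matrix whose Hilbert--Schmidt norm is controlled by
the energy norm. Each neuron gives a matrix of rank one, while a suitable target
gives nearly the identity.

\begin{proposition}[Width is at least volume]\label{prop:volume}
There is $c>0$ such that $E(\K;P,\infty)\ge c/\lambda$ whenever $\lambda\ge2$ and
$P\le c\Lambda(\lambda)$.
\end{proposition}

\begin{proof}
Let $\Gamma=\nu(\Z^d+i\Z^d)$, where $\nu\ge2$ will be fixed below. Until then
the constants do not depend on $\nu$. Let $Y=\{z\in\Gamma:m(z)\le\lambda\}$.
Rounding each real coordinate toward zero to a multiple of $\nu$ does not
increase $m$, so $|Y|\ge c\nu^{-2d}\Lambda(\lambda)$.

For $v\in H^1$ define a matrix indexed by $Y\times Y$:
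\[
A(v)_{z,z'}=\jp{\Im z}\;Tv\Bigl(\frac{z+z'}2\Bigr)\,e^{-|z-z'|^2/8}.
\]
For $y\in\R^d$, \eqref{eq:kernel} and the parallelogram law give
\[
A(\varphi_y)_{z,z'}=e^{-|y|^2/2}\,
\bigl(\jp{\Im z}e^{z\cdot y/2-|z|^2/4}\bigr)\,
\bigl(e^{z'\cdot y/2-|z'|^2/4}\bigr).
\]
Hence $\operatorname{rank}A(v)\le P$ for $v\in\M_P$. For fixed $h\in\Gamma$, the
open unit balls around the points $z+h/2$, $z\in\Gamma$, are disjoint. Thus
\eqref{eq:submean} and \eqref{eq:norms} give
\begin{equation}\label{eq:diagonals}
\sum_{z'-z=h}|A(v)_{z,z'}|^2\le C\jp h^2e^{-|h|^2/4}\|v\|_{H^1}^2 .
\end{equation}
In particular $\|A(v)\|_{\rm HS}\le C\|v\|_{H^1}$.

Now take $u=\sum_{y\in Y}\jp{\Im y}^{-1}\varphi_{\bar y}$. This function is
real, because $Y$ is invariant under conjugation. By \eqref{eq:kernel} and the
Cauchy--Schwarz inequality,
$|Tu(z)|^2\le C\sum_{y\in Y}\jp{\Im y}^{-2}e^{-|z-y|^2/2}$. Therefore
\begin{equation}\label{eq:target}
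\|u\|_{H^1}^2\le C|Y|,\qquad \|m\jp q\,Tu\|_{L^2}^2\le C\lambda^2|Y| .
\end{equation}
Put $\epsilon_\nu=\sum_{h\in\Gamma\setminus\{0\}}\jp h^2e^{-|h|^2/4}$, which
tends to zero as $\nu\to\infty$. By \eqref{eq:kernel}, each diagonal entry of
$A(u)$ differs from $1$ by at most $C\epsilon_\nu$. By \eqref{eq:diagonals} and
\eqref{eq:target}, the squared moduli of the other entries sum to at most
$C\epsilon_\nu|Y|$. We fix $\nu$ so large that
$\|A(u)-I\|_{\rm HS}\le\frac14|Y|^{1/2}$.

Let $P\le|Y|/2$ and $v\in\M_P$. The kernel of $A(v)$ has dimension at least
$|Y|/2$, so $\|I-A(v)\|_{\rm HS}\ge(|Y|/2)^{1/2}$. It follows that
\[
C\|u-v\|_{H^1}\ge\|A(u)-A(v)\|_{\rm HS}\ge\tfrac14|Y|^{1/2}.
\]
By \eqref{eq:class} and \eqref{eq:target}, $c\lambda^{-1}|Y|^{-1/2}u\in\K$. Since
$\M_P$ is invariant under scalar multiplication, the proposition follows.
\end{proof}

\subsection{The cost of one high frequency}

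\begin{proposition}[Frequency obstructions]\label{prop:frequency}
In every dimension, $E(\K;P,B)\ge c(\log B)^{-s/2}$ for all $P$ and all $B\ge2$.
If $d=1$, then also $E(\K;P,\infty)\ge cP^{-s/2}$.
\end{proposition}

\begin{proof}
For $R\ge1$ let $y=iRe_1$ and $u_R=\varphi_y+\varphi_{\bar y}$. By
\eqref{eq:kernel} and \eqref{eq:class}, $c_1R^{-1-s}u_R\in\K$ for some $c_1>0$.
Given $v\in\M_{P,B}$, put $\tilde v=c_1^{-1}R^{1+s}v$. Suppose that $g\in L^2$
satisfies
\begin{equation}\label{eq:test}
Tg(y)=1,\qquad|Tg(z)|\le e^{-|z-y|^2/4},\qquad|\ip g{\tilde v}|\le\tfrac14 .
\end{equation}
Then $\|g\|_{H^{-1}}\le C/R$ by \eqref{eq:norms}, and
$|\ip g{u_R-\tilde v}|\ge1-e^{-R^2}-\frac14\ge\frac14$. Hence
$\|c_1R^{-1-s}u_R-v\|_{H^1}\ge cR^{-s}$.

For the first assertion let $B<\infty$ and $g=\varphi_{\bar y}$. By
\eqref{eq:kernel}, $|\ip g{\tilde v}|\le c_1^{-1}R^{1+s}Be^{-R^2/2}$. So
\eqref{eq:test} holds for $R=C\sqrt{\log B}$ with $C$ large.

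For the second let $d=1$ and $R=\sqrt{2P}$, and let $2p_1,\dots,2p_P$ be the
centers of $v$. Set
\[
F(z)=T\varphi_{\bar y}(z)\prod_{j=1}^P(1+\zeta_j)e^{-\zeta_j},
\qquad\zeta_j=\frac{z-y}{y-p_j}.
\]
We have $|(1+\zeta)e^{-\zeta}|\le e^{|\zeta|^2/2}$ and $|\zeta_j|\le|z-y|/R$, so
$|F(z)|\le e^{-|z-y|^2/4}$. By Bargmann's theorem, $F=Tg$ for some $g\in L^2$.
Moreover $F(y)=1$ and $F(p_j)=0$ for every $j$. Thus $\ip g{\tilde v}=0$, and
\eqref{eq:test} holds.
\end{proof}

Given $P$, apply Proposition~\ref{prop:volume} with the least $\lambda\ge2$ such
that $c\Lambda(\lambda)\ge P$. Together with Proposition~\ref{prop:frequency},
this proves all the lower bounds in Theorem~\ref{thm:main}.

\section{Centers on analytic discs}\label{sec:discs}

The upper bound is proved by duality. If $g$ is nearly orthogonal to the
neurons, then $Tg$ is small at finitely many real points. We place these points
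on complex curves and propagate the smallness along the curves to high
frequencies.

\subsection{A Schwarz estimate}

Let $\D$ be the unit disc in $\Cx$. By a \emph{disc} we mean a bounded
holomorphic map $\gamma:\D\to\Cx^d$ with $\gamma((-1,1))\subset\R^d$. Let
$\mathcal P$ denote the Poisson extension of boundary values, and put
\[
\omega_\gamma(t)=\mathcal P[|\gamma-\gamma(t)|^2](t)
=\mathcal P[|\gamma|^2](t)-|\gamma(t)|^2 .
\]
A disc \emph{with $n$ nodes} supplies the $n$ real centers
\[
2\gamma(\tau_j),\qquad\tau_j=\frac j{2n},\quad 1\le j\le n .
\]
We say that it \emph{reaches} a point $y\in\Cx^d$ if $y=\gamma(t)$ for some
$t\in\D$ with
\begin{equation}\label{eq:reach}
\omega_\gamma(t)+3\le\frac n6\,(1-|t|^2).
\end{equation}

For $g\in H^{-1}$ define
\[
W=|Tg|,\qquad W^*(z)=\sup_{y\in\Cx^d}W(y)e^{-|z-y|}.
\]
By \eqref{eq:norms} and \eqref{eq:submean}, $W(z)\le C\jp q\|g\|_{H^{-1}}$, so the
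supremum is attained. Clearly $W\le W^*$ and $W^*(y)\le e^{|z-y|}W^*(z)$.

\begin{lemma}[Propagation of smallness]\label{lem:schwarz}
There is $\delta_0\in(0,1)$, depending only on $d$, with the following property.
Suppose that a disc $\gamma$ with $n$ nodes reaches $y$, and that
$W(\gamma(\tau_j))\le\varepsilon$ for all $j$. Then
\[
W(z)\le\tfrac12W^*(z)+e^{4n}\varepsilon\qquad\text{for }|z-y|\le\delta_0 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:Fy},
\begin{equation}\label{eq:growth}
|F_y(\zeta)|\le W^*(y)e^{|\zeta|+|\zeta|^2/2}\le2W^*(y)e^{|\zeta|^2}.
\end{equation}
Let $t$ be as in \eqref{eq:reach}. Let $h$ be holomorphic on $\D$ with
$\Re h=\mathcal P[|\gamma-y|^2]$. Then $\Re h(t)=\omega_\gamma(t)$, and
$\Re h\ge|\gamma-y|^2$ by Jensen's inequality. The holomorphic function
$\phi=F_y(\gamma-y)e^{-h}$ therefore satisfies
\[
|\phi|\le2W^*(y)\ \text{ on }\D,\qquad|\phi(\tau_j)|\le\varepsilon,\qquad
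|\phi(t)|=W(y)e^{-\omega_\gamma(t)} .
\]
The Lagrange polynomial $\Pi$ that interpolates $\phi$ at the $\tau_j$ obeys,
on $\D$,
\[
|\Pi|\le\varepsilon\sum_{j=1}^n\frac{(4n)^{n-1}}{(j-1)!\,(n-j)!}
=\varepsilon\,\frac{(8n)^{n-1}}{(n-1)!}\le(8e)^n\varepsilon .
\]
For $0\le\tau\le\frac12$ we have
\[
1-\Bigl|\frac{t-\tau}{1-\tau t}\Bigr|^2
=\frac{(1-\tau^2)(1-|t|^2)}{|1-\tau t|^2}\ge\frac{1-|t|^2}3 .
\]
So the Blaschke product with zeros $\tau_j$ has modulus at most
$e^{-n(1-|t|^2)/6}$ at $t$. Dividing $\phi-\Pi$ by this product and using the
maximum principle, we get
\[
|\phi(t)|\le2e^{-n(1-|t|^2)/6}W^*(y)+2(8e)^n\varepsilon .
\]
Multiply by $e^{\omega_\gamma(t)}$ and use \eqref{eq:reach}. Since
$2e^{-3}<\frac1{10}$ and $8e^{7/6}<e^4$, this gives
\[
W(y)\le\tfrac1{10}W^*(y)+e^{4n}\varepsilon .
\]
Finally, \eqref{eq:growth} and Cauchy's estimates give, for $|z-y|\le1$,
\[
W(z)\le|F_y(z-y)|\le W(y)+C_0|z-y|\,W^*(y).
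\]
Choose $\delta_0$ with $(\frac1{10}+C_0\delta_0)e^{\delta_0}\le\frac12$.
\end{proof}

\subsection{Phase-space coverage implies state accuracy}

Partition $\Cx^d=\R^{2d}$ into a grid of coordinate cubes $Q$ of diameter
$\delta_0$, with a vertex at the origin. We call them \emph{cells}. Their
midpoints $z_Q=p_Q+iq_Q$ satisfy $|q_Q|\ge\delta_0/3$. A disc \emph{hits} $Q$ if
it reaches a point within distance $\delta_0/2$ of $z_Q$. For $u\in\K$ set
\[
\beta_Q=\jp{q_Q}\int_{\Cx^d}|Tu(z)|\,e^{-|z-z_Q|}\dd z .
\]
The Cauchy--Schwarz inequality and \eqref{eq:class} give
\begin{equation}\label{eq:beta}
\sum_Qm(z_Q)^2\beta_Q^2\le C .
\end{equation}
For a finite set $X\subset\R^d$, let $\M(X,B)$ be the set of sums
$\sum_{x\in X}w_xG(\cdot-x)$ with real weights and $\sum|w_x|\le B$.

\begin{proposition}[Only missed cells contribute]\label{prop:cells}
Let $X$ be the set of centers supplied by finitely many discs, each with at most
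$n$ nodes. Let $\mathcal H$ be a finite family of cells, each hit by one of the
discs. For $u\in\K$ and $0<B<\infty$,
\[
\dist_{H^1}(u,\M(X,B))\le
C\Bigl(\sum_{Q\notin\mathcal H}\beta_Q^2\Bigr)^{1/2}
+C\,|\mathcal H|^{1/2}\,\frac{e^{4n}}B .
\]
\end{proposition}

\begin{proof}
Let $v$ be the projection of $u$ onto the compact convex set $\M(X,B)$. We may
assume $v\ne u$. Put $g=(I-\Delta)(u-v)/\|u-v\|_{H^1}$, so that
$\|g\|_{H^{-1}}=1$. The projection inequality says that $\ip g{v'}\le\ip gv$ for
$v'\in\M(X,B)$. Taking $v'=\pm BG(\cdot-x)$ with $x\in X$, we find
\[
B\,|\ip g{G(\cdot-x)}|\le\ip gv=\ip gu-\|u-v\|_{H^1}.
\]
Since $\ip gu\le1$, it follows that
\begin{equation}\label{eq:dual}
\|u-v\|_{H^1}\le\ip gu,\qquad W(x/2)\le C/B\quad(x\in X).
\end{equation}

Consider the contact set $\mathcal C=\{W=W^*\}$, and put
$\alpha_Q=\jp{q_Q}^{-1}\sup_{Q\cap\mathcal C}W$, with $\sup\varnothing=0$. By
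\eqref{eq:submean} and \eqref{eq:norms}, $\sum_Q\alpha_Q^2\le C$. If
$Q\in\mathcal H$, Lemma~\ref{lem:schwarz} applies at every point of $Q$. On
$Q\cap\mathcal C$ the term $\frac12W^*$ can be absorbed in the left side. Hence
\[
\alpha_Q\le Ce^{4n}/B\qquad(Q\in\mathcal H).
\]

Given $z$, let $y$ attain the supremum that defines $W^*(z)$. Then
$W^*(y)\le e^{|z-y|}W^*(z)=W(y)$, so $y\in\mathcal C$. Consequently
\[
W(z)\le W(y)e^{-|z-y|}\le C\sum_Q\jp{q_Q}\,\alpha_Q\,e^{-|z-z_Q|}.
\]
Thus $\ip gu\le\pi^{-d}\int W|Tu|\le C\sum_Q\alpha_Q\beta_Q$. Apply the
Cauchy--Schwarz inequality separately on $\mathcal H$ and on its complement, and
use \eqref{eq:beta} and \eqref{eq:dual}.
\end{proof}

\section{Random lacunary discs and the upper bound}\label{sec:upper}

We now need discs that hit about as many cells as they have nodes, within a
region that is narrow in $p$ and wide in $q$. The number of nodes is governed by
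the Dirichlet energy. If $\gamma(t)=\sum_lc_lt^l$ and
$D(\gamma)=\sum_ll|c_l|^2$, then for $0<r<1$
\begin{equation}\label{eq:dirichlet}
\frac1{2\pi}\int_0^{2\pi}\omega_\gamma(re^{i\theta})\dd\theta
=\sum_l|c_l|^2(1-r^{2l})\le(1-r^2)D(\gamma).
\end{equation}

\subsection{A nearly imaginary building block}

For $0<\eta\le\frac14$ let $U_\eta=\{t\in\D:|1+t|\ge4\eta\}$.

\begin{lemma}[A truncated Cayley map]\label{lem:block}
There is a holomorphic function $H_\eta$ on $\D$, real on $(-1,1)$, with
$|H_\eta|\le2/\eta$ and $D(H_\eta)=2/\eta^2$, such that for $t,t'\in U_\eta$
\[
0\le\Re H_\eta(t)\le\frac{1-|t|}{\eta^2},\qquad
|H_\eta(t)-H_\eta(t')|\ge\frac{|t-t'|}6 .
\]
Moreover $\frac14\le|H_{1/4}(t)|\le\frac54$ when $\arg t\in[\pi/4,\pi/2]$.
\end{lemma}

\begin{proof}
The map $\psi(t)=(1-t)/(1+t)$ sends $\D$ conformally onto the right half-plane.
The map $\chi\mapsto2\chi/(1-\chi^2)$ sends the right half of $\D$ conformally
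onto the same half-plane. Define $\chi(t)$ in that half-disc by
$2\chi/(1-\chi^2)=\eta\psi$, and put
\[
H_\eta=2\chi/\eta=(1-\chi^2)\psi .
\]
This is a conformal map onto a half-disc of radius $2/\eta$, real on $(-1,1)$.
Its Dirichlet energy is the area of the image divided by $\pi$.

On $U_\eta$ we have $|\chi|\le\eta|\psi|\le\frac12$. Hence
\[
\Re H_\eta=\frac{|1-\chi^2|^2}{1-|\chi|^2}\,\Re\psi
\le3\,\frac{1-|t|^2}{|1+t|^2}\le\frac{1-|t|}{\eta^2}.
\]
With primes denoting values at $t'$, we also have
\[
\frac{|t-t'|}2\le|\psi-\psi'|
=\frac{|1+\chi\chi'|}{|1-\chi^2|\,|1-\chi'^2|}\,|H_\eta(t)-H_\eta(t')|
\le3\,|H_\eta(t)-H_\eta(t')| .
\]
If $\arg t\in[\pi/4,\pi/2]$, then $t\in U_{1/4}$ and $\frac13\le|\psi(t)|\le1$.
This gives the last assertion.
\end{proof}

\subsection{One disc reaches many points}

For $L,R\in\{1,2,4,\dots\}$ define
\[
\kappa=\kappa(L,R)=\begin{cases}
1,&d\ge3\text{ or }L\ge R,\\
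(\log3R)^{-4},&d=2,\ L<R,\\
L/R,&d=1,\ L<R.
\end{cases}
\]

\begin{proposition}[An efficient disc]\label{prop:disc}
There is a disc with $n_0\le CR^2$ nodes that reaches a $1$-separated set $S$ of
at least $c\kappa R^2$ points in the region
\[
|p|\le C_1L,\qquad R/8\le|q|\le2R .
\]
The constants $c,C,C_1$ depend only on $d$.
\end{proposition}

\begin{proof}
\emph{Step 1: straight discs.} For $\gamma(t)=4Rte_1$ we have
$\omega_\gamma(t)=16R^2(1-|t|^2)$. With $120R^2$ nodes it reaches every
$\gamma(t)$ with $|t|\le\frac12$. These points include $(j+ik)e_1$ for all
integers $0\le j\le\min(L,R)$ and $R/2\le k\le R$. This settles the cases $d=1$
and $L\ge R$, and also any bounded range of $R$. From now on $d\ge2$, $L<R$, and
$R$ is large.

\emph{Step 2: parameters.} Let $K$ be the largest integer satisfying the
condition below, and for $0\le k\le K$ put $n_k=2^{K-k}$ and
\begin{align*}
d\ge3:&\quad 2^K\le R^2,&\ell_k&=2^{2k/5},&\eta_k&=\frac1{64(k+1)^2};\\
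d=2:&\quad 2^K(K+1)^3\le R^2,&\ell_k&=2^{k/2},&\eta_k&=\frac1{32(K+1)} .
\end{align*}
In both cases $\sum_k\eta_k\le\frac1{32}$, and
\begin{equation}\label{eq:parameters}
\sum_k\frac{\ell_k^2n_k}{\eta_k^2}\le CR^2,\qquad
\sum_k\frac{\ell_k}{\eta_k}=o(R),\qquad
\sum_k\frac1{n_k\ell_k^d}\le\frac C{\kappa R^2}.
\end{equation}
Indeed, for $d\ge3$ the three sums are bounded by constants times
\[
2^K\sum_k(k+1)^42^{-k/5},\qquad(K+1)^22^{2K/5},\qquad2^{-K}\sum_k2^{-k/5},
\]
and $2^K\asymp R^2$. For $d=2$ they are bounded by constants times
$2^K(K+1)^3$, $2^{K/2}(K+1)$ and $2^{-K}(K+1)$, and $2^K\asymp R^2/\log^3R$.

Let $V_0,\dots,V_K$ be independent and uniformly distributed in the unit ball of
$\R^d$. Define the random disc
\begin{equation}\label{eq:lacunary}
\gamma(t)=RH_{1/4}(t)\,e_1+\sum_{k=0}^K\ell_k\,H_{\eta_k}(t^{n_k})\,V_k .
\end{equation}
The $V_k$ are centered, and composition with $t^n$ multiplies $D$ by $n$. Thus
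\begin{equation}\label{eq:ED}
\Ex D(\gamma)\le32R^2+2\sum_k\ell_k^2n_k\eta_k^{-2}\le CR^2 .
\end{equation}

\emph{Step 3: location.} Let $r=e^{-1/R^2}$ and $t_\theta=re^{i\theta}$. Define
the deterministic set
\[
\Theta=\{\theta\in[\pi/4,\pi/2]:\ t_\theta^{n_k}\in U_{\eta_k}\text{ for all }k\}.
\]
If $|1+t_\theta^{n_k}|<4\eta_k$, then $\cos n_k\theta<0$ and
$|\sin n_k\theta|<4\eta_k$. This excludes a subset of $[0,2\pi]$ of measure at
most $4\pi\eta_k$. Hence $|\Theta|\ge\pi/4-\pi/8=\pi/8$.

Let $\theta\in\Theta$. Since $1-r^{n}\le n/R^2$ and $\ell_k\ge1$,
Lemma~\ref{lem:block} and \eqref{eq:parameters} give
\[
|\Re\gamma(t_\theta)|\le\frac{16}R+\frac1{R^2}\sum_k\frac{\ell_kn_k}{\eta_k^2}
\le C_1 .
\]
The first term in \eqref{eq:lacunary} has norm between $R/4$ and $5R/4$ at
$t_\theta$. The remaining sum is $o(R)$, uniformly in $t$ and in the $V_k$. So
$R/8\le|\Im\gamma(t_\theta)|\le2R$ for large $R$.

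\emph{Step 4: few close pairs.} Let $\mathcal I$ be the area of
\[
\{(\theta,\theta')\in\Theta^2:\ |\gamma(t_\theta)-\gamma(t_{\theta'})|\le2\}.
\]
Pairs with $|\theta-\theta'|\le1/(2n_0)$ contribute at most $C/n_0$. For any
other pair in $\Theta^2$ there is $k$ with $\frac12<n_k|\theta-\theta'|\le1$.
As $r^{n_k}\ge e^{-1}$, Lemma~\ref{lem:block} shows that the complex number
\[
\zeta=H_{\eta_k}(t_\theta^{n_k})-H_{\eta_k}(t_{\theta'}^{n_k})
\]
satisfies $|\zeta|\ge c$. Condition on all $V_j$ with $j\ne k$. Then
$\gamma(t_\theta)-\gamma(t_{\theta'})$ is a fixed vector plus $\ell_k\zeta V_k$.
Its norm is at most $2$ only if $V_k$ lies in a set of diameter at most
$C/\ell_k$, which has probability at most $C\ell_k^{-d}$. The pairs belonging to
a given $k$ have area at most $C/n_k$. Since $\ell_0=1$, we obtain
\begin{equation}\label{eq:EI}
\Ex\,\mathcal I\le C\sum_k\frac1{n_k\ell_k^d}\le\frac C{\kappa R^2}.
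\end{equation}

\emph{Step 5: selection.} By Markov's inequality we can fix the $V_k$ so that
$D(\gamma)$ and $\mathcal I$ are at most three times the bounds in \eqref{eq:ED}
and \eqref{eq:EI}. By \eqref{eq:dirichlet}, the set
\[
\Theta'=\{\theta\in\Theta:\ \omega_\gamma(t_\theta)\le32(1-r^2)D(\gamma)\}
\]
has measure at least $\pi/16$. With
$n_0=\lceil192D(\gamma)+18/(1-r^2)\rceil\le CR^2$ nodes, the disc reaches
$\gamma(t_\theta)$ for every $\theta\in\Theta'$.

Let $S$ be a maximal $1$-separated subset of these points. Partition $\Theta'$
into measurable sets $\Theta_y$, $y\in S$, with $|\gamma(t_\theta)-y|\le1$ on
$\Theta_y$. Then
\[
(\pi/16)^2\le|S|\sum_{y\in S}|\Theta_y|^2\le|S|\,\mathcal I ,
\]
and hence $|S|\ge c\kappa R^2$.
\end{proof}

\begin{remark}[The role of the dimension]
For amplitudes $\ell_k=2^{\alpha k}$, the terms of the first sum in
\eqref{eq:parameters} decay geometrically when $\alpha<1/2$, and those of the
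third when $\alpha>1/d$. Both conditions can be met exactly when $d\ge3$. The
plane is the critical case, and this is the only source of the extra logarithm
in Theorem~\ref{thm:main}(c).
\end{remark}

\subsection{Random similarities}

We have little control over which cells the disc hits. A random real similarity
spreads them evenly.

\begin{lemma}[Hitting probability]\label{lem:hit}
For $L,R\in\{1,2,4,\dots\}$ there is a random disc with at most $CR^2$ nodes
that hits each cell satisfying
\begin{equation}\label{eq:box}
\jp{p_Q}<2L,\qquad R\le\jp{q_Q}<2R
\end{equation}
with probability at least $\varpi=c\,\kappa R^2(LR)^{-d}$, where $\varpi\le1$.
\end{lemma}

\begin{proof}
Take $\gamma$, $n_0$ and $S$ from Proposition~\ref{prop:disc}. Choose
independently a Haar-distributed orthogonal matrix $O$, a number $\rho$ uniform
in $(0,32)$, and a vector $b$ uniform in the centered ball of $\R^d$ of radius
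$C_2L$, where $C_2=2+32(C_1+1)$. The disc $b+\rho O\gamma$ has
$\omega_{b+\rho O\gamma}=\rho^2\omega_\gamma$. With $1024n_0$ nodes it therefore
reaches $b+\rho OS$. It hits $Q$ whenever
\[
z'=p'+iq'=\rho^{-1}O^{-1}(z_Q-b)
\]
lies within distance $\delta_0/64$ of $S$.

By \eqref{eq:box} and $|q_Q|\ge\delta_0/3$, we have $cR\le|q_Q|<2R$. The
direction of $q'$ is uniform and independent of its length. Its length
$|q_Q|/\rho$ has density $|q_Q|/(32\sigma^2)$ at every $\sigma>|q_Q|/32$. So $q'$
has density at least $cR^{-d}$ on the shell $R/16\le|q'|\le3R$, and $\rho\ge c$
when $q'$ lies in that shell. Given $\rho$ and $O$, the vector $p'$ is uniform in
a ball of radius $C_2L/\rho$ that contains $\{|p'|\le(C_1+1)L\}$. Hence $z'$ has
density at least $c(LR)^{-d}$ on
\[
|p'|\le(C_1+1)L,\qquad R/16\le|q'|\le3R .
\]
This region contains the disjoint balls of radius $\delta_0/64$ around the
points of $S$, and the bound follows.
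\end{proof}

\subsection{Completion of the proof}

\begin{theorem}[Random centers independent of the load]\label{thm:random}
For each $\lambda\ge2$ there is a random set $X\subset\R^d$ with
\[
|X|\le C\bigl(\Lambda(\lambda)+\lambda^{2/s}\bigr)\times
\begin{cases}
(\log\lambda)^4,&\K=\mathcal F_{s,a},\ d=2,\ a\ge s,\\
1,&\text{otherwise},
\end{cases}
\]
such that, for every $u\in\K$ and for $B=\exp(C\lambda^{2/s})$,
\[
\Ex\,\dist_{H^1}(u,\M(X,B))^2\le C\lambda^{-2}.
\]
\end{theorem}

\begin{proof}
For $\K=\mathcal F_{s,a}$ we use all dyadic pairs $(L,R)$ with
$\mu:=L^aR^s\le\lambda$. For $\K=\mathcal U_s$ we use those with $R\le L$ and
$\mu:=L^s\le\lambda$. For each pair take
$\lceil2\varpi^{-1}\log(e\lambda/\mu)\rceil$ independent discs from
Lemma~\ref{lem:hit}. Let $X$ be the set of all their centers. Since
$R\le\lambda^{1/s}$, each disc has at most $n\le C\lambda^{2/s}$ nodes.

\emph{The error.} Let $\mathcal H$ consist of the hit cells with
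$m(z_Q)\le\lambda$. Then $|\mathcal H|\le C\lambda^C$. Every cell with
$m(z_Q)\le\lambda$ satisfies \eqref{eq:box} for one of our pairs with
$\mu\le m(z_Q)$. To see this, round $\jp{q_Q}$ down to a power of two to get $R$.
Round down $\jp{p_Q}$, or $\max(\jp{p_Q},\jp{q_Q})$ in the case of
$\mathcal U_s$, to get $L$. By independence,
\[
\mathbb P(Q\notin\mathcal H)\le(\mu/\lambda)^2\le m(z_Q)^2/\lambda^2 .
\]
The bound $m(z_Q)^2/\lambda^2$ is trivially valid for the other cells.
Proposition~\ref{prop:cells} and \eqref{eq:beta} now give
\[
\Ex\,\dist_{H^1}(u,\M(X,B))^2\le C\lambda^{-2}+C\lambda^Ce^{8n}B^{-2}.
\]
The last term is at most $\lambda^{-2}$ if the constant in $B$ is large.

\emph{The number of centers.} By construction,
\[
|X|\le C\sum_{(L,R)}\frac{(LR)^d}{\kappa(L,R)}\,\log\frac{e\lambda}\mu .
\]
We use the bound $\sum_{L\le M}L^\alpha\log^j(eM/L)\le C_{\alpha,j}M^\alpha$ for
dyadic sums with $\alpha>0$. For $\mathcal U_s$ we have $\kappa=1$, and the sum
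is at most $C\sum_LL^{2d}\log(e\lambda/L^s)\le C\lambda^{2d/s}$. For
$\mathcal F_{s,a}$, summing first over $L\le(\lambda/R^s)^{1/a}$ gives
\begin{equation}\label{eq:count}
\sum_{(L,R)}(LR)^d\log\frac{e\lambda}\mu
\le C\lambda^{d/a}\sum_{R\le\lambda^{1/s}}R^{d(1-s/a)}\le C\Lambda(\lambda).
\end{equation}
This settles $d\ge3$. For $d=2$ each term acquires a factor at most
$(\log3R)^4$. If $a<s$, the sum over $R$ still converges. If $a\ge s$, we bound
the factor by $C(\log\lambda)^4$. For $d=1$ we have $LR/\kappa\le LR+R^2$, and
the contribution in excess of \eqref{eq:count} is at most
\[
C\sum_{R\le\lambda^{1/s}}R^2\log^2(e\lambda/R^s)\le C\lambda^{2/s}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bounds were proved in Section~\ref{sec:lower}. Let $\varepsilon$ be the
asserted upper bound without its constant, and put $\lambda=c_0/\varepsilon$. If
$\lambda<2$, then $v=0$ has error at most $1\le2\varepsilon/c_0$. Otherwise apply
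Theorem~\ref{thm:random}. If $c_0$ is small enough, the number of centers there
is at most $P$ and the weight budget is at most $B$. For each $u\in\K$, some
realization of $X$ gives an error at most $C/\lambda$.
\end{proof}

\section{State convergence, regularization, and parameter escape}
\label{sec:solver}

We first record the replacement for the logarithmic state estimate of \cite{Z}.
The hypothesis on the load is unchanged. Write $I_P=\inf_{\M_P}J$.

\begin{corollary}[Algebraic state rate]\label{cor:state}
Let $f\in L^2_1$ and $P\ge2$. If $v_P\in\M_P$ and
$J(v_P)\le I_P+\varepsilon_P$, then
\[
\|v_P-u\|_{H^1}\le C_d\,r_P\|f\|_{L^2_1}+\sqrt{2\varepsilon_P},\qquad
r_P=\begin{cases}
P^{-1/2},&d=1,\\
P^{-1/2}(\log P)^{5/2},&d=2,\\
(\log P/P)^{1/d},&d\ge3.
\end{cases}
\]
Weak accumulation points of minimizing sequences in $\M_P$ satisfy the same
bound with $\varepsilon_P=0$. For $d\ne2$ the order of $r_P$ cannot be improved
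uniformly in $f$.
\end{corollary}

\begin{proof}
By \eqref{eq:energy},
$\|v_P-u\|_{H^1}^2\le\dist_{H^1}(u,\M_P)^2+2\varepsilon_P$. Apply
Theorem~\ref{thm:main} with $s=a=1$ and $B=\infty$, and rescale. The statement on
accumulation points follows from weak lower semicontinuity of the norm.
\end{proof}

Along the two-neuron collision path studied in \cite{Z}, the penalty
$\delta(\sum_j|w_j|)^2$ produces a state error of order $\delta^{1/3}$. On a
Sobolev class its effect is much larger.

\begin{corollary}[Bias of Tikhonov regularization]\label{cor:tikhonov}
Let $P\ge2$ and $0<\delta\le\frac1{16}$. For each $u\in\K$, let $v_u$ be realized
by parameters that minimize $J(v)+\delta(\sum_j|w_j|)^2$ at width $P$, up to an
additive error $\delta$. Then $\sup_{u\in\K}\|v_u-u\|_{H^1}$ satisfies the upper
and lower bounds of Theorem~\ref{thm:main} with $B=1/\delta$.
\end{corollary}

\begin{proof}
Comparison with zero weights gives
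$\delta(\sum_j|w_j|)^2\le\frac12+\delta\le1$. So the worst-case error is at least
$E(\K;P,\delta^{-1/2})$. Comparison with $\M_{P,\delta^{-1/4}}$ gives
\[
\|v_u-u\|_{H^1}^2\le E(\K;P,\delta^{-1/4})^2+2\delta^{1/2}+2\delta .
\]
Since $\delta^{1/4}\le C(\log(1/\delta))^{-s/2}$, Theorem~\ref{thm:main} applies
on both sides.
\end{proof}

Fast weight growth is not confined to worst-case targets.

\begin{corollary}[Escape for a fixed load]
Let $f$ be the indicator function of $[0,1]^d$, and let $v_P\in\M_P$ satisfy
$J(v_P)\le I_P+r_P^2$. For large $P$, the weights of $v_P$ satisfy
$\sum_j|w_j|\ge\exp(c\,r_P^{-4/3})$.
\end{corollary}

\begin{proof}
We have $|\widehat u(\xi)|=\jp\xi^{-2}\prod_j|2\sin(\xi_j/2)/\xi_j|$. Integrate
over $\xi_1>R$ and $|\xi_j|\le1$, $j\ge2$. For $R\ge1$ this shows that the part
of $u$ at frequencies $|\xi|>R$ has $H^1$-norm at least $cR^{-3/2}$. Since
$|\widehat v_P(\xi)|\le e^{-|\xi|^2}\sum_j|w_j|$, Corollary~\ref{cor:state} gives
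\[
cR^{-3/2}\le Cr_P+Ce^{-R^2/2}\sum_j|w_j| .
\]
Take $R=c'r_P^{-2/3}$ with $c'$ small.
\end{proof}

\section{Scope, limitations, and open directions}\label{sec:scope}

\begin{itemize}[leftmargin=*]
\item \textbf{The plane.} For $d=2$ and $a\ge s$, which includes $f\in L^2_1$, we
have found the exact power of $P$ and the exact dependence on $B$. We have not
determined the power of $\log P$.
\item \textbf{Deterministic centers.} Theorem~\ref{thm:random} bounds the mean
square error for each target. It does not provide one set of centers of optimal
size that serves all targets at once.
\item \textbf{Optimization.} With the random centers, only a convex problem in
the weights remains. The large weights make that problem badly conditioned. We
prove nothing about its numerical cost or about gradient training of the
centers.
\end{itemize}

\section{Conclusion}

In the Gaussian elliptic model, width and weight size limit the accuracy
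separately. Apart from a logarithm in the plane, the required width is the
phase-space volume to be resolved plus the square of the largest frequency. The
logarithm of the required weight size is the square of that frequency. The
states therefore converge at an algebraic rate, and the coercivity gap is what
permits this: under a polynomial bound on the weights, the worst-case rate is
logarithmic.

\appendix
\section{Technical complements on weighted norms}

The equivalence \eqref{eq:norms} belongs to the standard theory of modulation
spaces \cite[Chapter~11]{Gr}. We include a proof. Plancherel's identity in $q$
gives
\[
\int_{\R^d}|Tg(p+iq)|^2\dd q=(2\pi)^d\int_{\R^d}|g(x)|^2\varphi_0(x-2p)^2\dd x .
\]
Since $\int\jp p^{2a}\varphi_0(x-2p)^2\dd p\asymp\jp x^{2a}$, this proves the
case $\sigma=0$.

Let $S_\sigma=(I-\Delta)^{\sigma/2}$. The inversion formula
$\psi=\pi^{-d}\int(\psi,\varphi_{z'})_{L^2}\,\varphi_{z'}\dd z'$ converges in the
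Schwartz space when $\psi$ is a Schwartz function. Applied to
$\psi=S_\sigma\varphi_z$, it yields
\[
T(S_\sigma g)(z)=\pi^{-d}\int_{\Cx^d}(S_\sigma\varphi_z,\varphi_{z'})_{L^2}\,
Tg(z')\dd z' .
\]
We have $\widehat{\varphi_z}(\xi)=c\,e^{ip\cdot q-2ip\cdot\xi}e^{-|\xi-q|^2}$.
Integration by parts in $\xi$ gives, for every $N$,
\begin{align*}
|(S_\sigma\varphi_z,\varphi_{z'})_{L^2}|
&=C\Bigl|\int\jp\xi^\sigma e^{-|\xi-q|^2-|\xi-q'|^2}
e^{-2i(p-p')\cdot\xi}\dd\xi\Bigr|\\
&\le C_{N,\sigma}\jp{q'}^\sigma\jp{z-z'}^{-N}.
\end{align*}
By Young's inequality, for every $\tau\in\R$,
\[
\|\jp p^a\jp q^\tau\,T(S_\sigma g)\|_{L^2}
\le C_{\sigma,\tau}\|\jp p^a\jp q^{\tau+\sigma}\,Tg\|_{L^2}.
\]
Use this first with $\tau=0$, and then with $(\sigma,\tau,g)$ replaced by
$(-\sigma,\sigma,S_\sigma g)$. Together with the case $\sigma=0$, the two
inequalities give \eqref{eq:norms}.

Finally, in \cite{Z} the squared norm of $H^1_1$ is
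$\int\jp x^2(|u|^2+|\nabla u|^2)\dd x$. By Plancherel's identity and the product
rule, this quantity and our $\|u\|_{H^1_1}^2$ are both equivalent to
$\int\jp\xi^2(|\widehat u|^2+|\nabla\widehat u|^2)\dd\xi$.

\end{document}
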